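\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand\Or{\mathsf{O}}
\newcommand\e{\mathbf{e}}
\newcommand\eps{\varepsilon}

\title{Nearly exponentially many solutions to the collision-free\\
beltway problem in polylogarithmic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The beltway problem over $\Or(n)$ asks for a set of $k$ points in $\R^n$, up to an orthogonal transformation, given its second moment. Bendory, Edidin and Mickelin bounded the number of collision-free solutions by $2^{O(k^2\log k)}$, and left open how far the rank of the Gram matrix lowers this bound. We give lower bounds for $k$ much larger than $n$, where a generic instance has only one solution. For every $\eps>0$ and all large $k$, we construct $2^{k^{1-\eps}}$ inequivalent collision-free sets with the same second moment on a sphere of dimension $O_\eps(\log^2k)$. The worst case on the sphere is therefore $2^{k^{1+o(1)}}$ when $n/\log^2k\to\infty$ and $n=k^{o(1)}$. For all large $n$ and all $k\ge n^n$ we construct $k^{2^{cn}}$ solutions, with $c>0$ absolute. Finally, suppose that $k^\eps\le n\le k^{1/3}$ and that at most $r$ points share a magnitude, where $r$ is a constant that is large in terms of $\eps$. We show that the worst case is then $2^{\Theta(k)}$.
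\end{abstract}

\section{Introduction}

The beltway problem over the orthogonal group $\Or(n)$ asks for a finite set $X\subset\R^n$, up to an orthogonal transformation, given the second moment of the signal $\sum_{t\in X}\delta_t$. Bendory, Edidin and Mickelin~\cite{BEM} introduced it in connection with cryo-electron microscopy. When $X$ lies on the unit sphere, the data are its unlabeled pairwise distances, and the case $n=2$ is the classical beltway problem~\cite{LSS}. Sets with the same second moment are called \emph{homometric}, and a subset of the sphere is \emph{collision-free} if its pairwise distances are distinct. We ask how many inequivalent collision-free sets can be homometric when the number $k$ of points is far larger than $n$.

\paragraph{Existing upper bounds and uniqueness results}
Theorem~3.2 of~\cite{BEM} bounds the number of solutions by counting rearrangements of the entries of the Gram matrix. On a sphere, the bound is $\binom k2!/k!=2^{\Theta(k^2\log k)}$. It is still $2^{\Theta(k^2)}$ if the points are spread over concentric spheres with a fixed number $r\ge2$ on each. When $n\ge k$, nearly orthonormal vectors attain the bound on the sphere, since every rearrangement of small off-diagonal entries is positive definite. When $n<k$, a rearrangement must also have rank at most $n$. The effect of this constraint on the worst case is left open in~\cite[Remark~4.2]{BEM}.

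For generic sets the constraint is decisive. Edidin and Suresh~\cite{ES} proved a conjecture of~\cite{BEM} by showing that $k>n\ge2$ generic points on $S^{n-1}$ are determined by their second moment. The Euclidean analogue is due to Boutin and Kemper~\cite{BK}. On the line, no genericity is needed: distinct distances determine a set up to rigid motion unless $k=6$~\cite{BG}.

\paragraph{Existing examples}
If collisions are allowed, there are superpolynomially large homometric families already on the circle~\cite{LSS}. Collision-free families are harder to find, because the usual sources of homometry, such as sumsets and cosets of finite groups, repeat distances. The examples on spheres in~\cite{BEM} are pairs of six-point subsets of the circle, and families of size $(k-1)!$ in dimension $n\ge k$. Multiplying a Singer difference set~\cite{Singer} by the units modulo $k^2-k+1$ gives collision-free homometric subsets of the circle, but fewer than $k^2$ of them. All of these families have size $k^{O(n^2)}$, and we know of no earlier collision-free family beyond that size.

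\paragraph{Main contributions}
We prove three results. First, for large $k$, a sphere of dimension $O_\eps(\log^2k)$ carries collision-free instances with $2^{k^{1-\eps}}$ solutions. Hence, when $n/\log^2k\to\infty$ and $n=k^{o(1)}$, the rank constraint lowers the logarithm of the worst case from $k^{2+o(1)}$ to $k^{1+o(1)}$, and no further. Second, for large $n$ and $k\ge n^n$ there are instances with $k^{2^{cn}}$ solutions. Any bound that is polynomial in $k$ must therefore have degree exponential in $n$. Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:main} states these two results, and Section~\ref{sec:proofs} proves them. The third result, in Section~\ref{sec:shells}, concerns sets with at most $r$ points of each magnitude. For $k^\eps\le n\le k^{1/3}$ and a large enough constant $r$, we prove matching upper and lower bounds of the form $2^{\Theta(k)}$.

\section{The beltway problem over orthogonal groups}\label{sec:problem}

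\subsection{Problem formulation}

All spheres are centered at the origin, logarithms are to base $2$, and $[q]=\{1,\dots,q\}$. We consider binary signals and identify them with their supports. Following~\cite{BEM}, the second moment of a finite set $X\subset\R^n$ is
\[
m_2(X)=\sum_{(t,u)\in X\times X}\mu_{t,u},
\]
where $\mu_{t,u}$ is the invariant probability measure on the $\Or(n)$-orbit of $(t,u)$. These orbits are classified by the triples $(\|t\|,\|u\|,t\cdot u)$. Thus two sets are homometric exactly when they have the same multiset of triples.

Two sets are \emph{equivalent} if an element of $\Or(n)$ maps one onto the other. This happens exactly when they have the same Gram matrix in suitable orderings. A set is \emph{collision-free} if no two of its two-element subsets are equivalent~\cite[Definition~3.1]{BEM}. On a sphere, this means that distinct pairs have distinct inner products.

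\begin{definition}
Let $M(n,k)$ be the largest size of a family of pairwise inequivalent, homometric, collision-free $k$-point subsets of $S^{n-1}$. Define $M_r(n,k)$ in the same way for $k$-point subsets of $\R^n$ with at most $r$ points on each sphere.
\end{definition}

Both quantities are nondecreasing in $n$. The case $r=1$ is the radially collision-free case of~\cite{BEM}, in which the solution is unique.

\subsection{A first use of the rank constraint}

The following count is the standard trilateration argument of distance geometry; compare~\cite{LSS,ES}. We will measure our lower bounds against it.

\begin{proposition}\label{prop:trilateration}
If $X\subset\R^n$ has $k$ points, at most $r$ on each sphere, then the sets homometric to $X$ form at most $r^{2nk}$ equivalence classes. In particular, $M(n,k)\le k^{2nk}$.
\end{proposition}

\begin{proof}
List the points of a solution by increasing magnitude. The second moment gives the diagonal of the Gram matrix and leaves at most $r^2$ values for each other entry. The Gram matrix of the first $i$ points identifies a basis of their span among them, and expresses the others in this basis. So the inner products of the next point with the first $i$ are determined by at most $n$ of them. This leaves at most $r^{2n}$ choices for each point.
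\end{proof}

\section{Main results}\label{sec:main}

Our first construction consists of $q^\ell$ blocks of $2^\ell$ points. Each block can be put in either of two positions, independently of the others, without changing the second moment.

\begin{theorem}\label{thm:tree}
Let $q\ge2$ and $\ell\ge3$ be integers. If $n\ge(q\ell)^2$ and $k\ge(2q)^\ell$, then
\[
M(n,k)\ge 2^{q^\ell-1}\qquad\text{and}\qquad M_{2^\ell}(n,k)\ge 2^{q^\ell-1}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
For every $\eps>0$ there are $C_\eps,c_\eps>0$ such that the following hold for all sufficiently large $k$.
\begin{enumerate}
\item If $n\ge C_\eps\log^2k$, then $M(n,k)\ge2^{k^{1-\eps}}$.
\item If $n\ge k^\eps$, then $M(n,k)\ge2^{c_\eps k}$.
\end{enumerate}
Moreover, if $k\to\infty$ with $n/\log^2k\to\infty$ and $n=k^{o(1)}$, then $\log M(n,k)=k^{1+o(1)}$.
\end{corollary}

The second construction applies when the dimension is fixed or grows very slowly.

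\begin{theorem}\label{thm:fixed}
There are absolute constants $c>0$ and $n_0$ such that
\[
M(n,k)\ge k^{2^{cn}}\qquad\text{for all } n\ge n_0 \text{ and } k\ge n^n.
\]
\end{theorem}

By monotonicity in $n$, it follows that $M(n,k)$ is superpolynomial in $k$ whenever $n\to\infty$ with $k$, however slowly. On the unit sphere, labeled distances determine the Gram matrix. Thus our lower bounds on $M(n,k)$ also hold for the number of non-congruent subsets of $\R^n$ with the same $\binom k2$ distinct Euclidean distances.

\section{Proofs}\label{sec:proofs}

Both theorems are proved in the same way. We first build a configuration, divided into blocks, whose collisions are known exactly. There are none inside a block, and each inner product between two blocks occurs $p$ times. We then add two coordinates which separate these $p$ copies by means of the $p$-th roots of unity. Rotating one block by $2\pi/p$ in the new plane only permutes the resulting inner products. The rotated blocks play the role of switching components in discrete tomography~\cite{HK}. The difficulty is to fit many of them into few dimensions with no other collisions.

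\subsection{A criterion for independent rotations}

Let $A$ and $V$ be finite sets, with $A$ totally ordered, and put $I=A\times V$. We call $\{a\}\times V$ \emph{block $a$}. A two-element subset of $I$ is an \emph{internal pair} if it lies in one block, and a \emph{mixed pair} otherwise. A \emph{feature} of dimension $d$ is a map $f\colon I\to S^{d-1}$, and its \emph{value} on a pair $\{\alpha,\beta\}$ is $f(\alpha)\cdot f(\beta)$. Given a list of features, two pairs are \emph{alike} if each feature has the same value on both. We use two kinds of features of dimension two.

\emph{Tags.} For any function $\tau$ on $I$, place its distinct values on $S^1$ at the angles $\frac12,\frac14,\frac18,\dots$, and call the resulting feature $G[\tau]$. Its value on $\{\alpha,\beta\}$ is $1$ exactly when $\tau(\alpha)=\tau(\beta)$. Any other value determines, and is determined by, the set $\{\tau(\alpha),\tau(\beta)\}$.

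\emph{Phases.} Given $p\ge2$, fix angles $\theta_a$, $a\in A$, with $\theta_a-\theta_b\notin\frac\pi p\Z$ for $a\ne b$. For $\psi\colon I\to\Z_p$, let $E[\psi]$ send $(a,s)$ to the point of $S^1$ at angle $\theta_a+2\pi\psi(a,s)/p$. For $a\ne b$, the map $u\mapsto\cos(\theta_a-\theta_b+2\pi u/p)$ is injective on $\Z_p$. Hence, for fixed $a\neq b$, the value of $E[\psi]$ on $\{(a,s),(b,t)\}$ determines, and is determined by, $\psi(a,s)-\psi(b,t)$.

We name functions on $I$ by their formulas. For instance, $G[a]$ is the tag of $(a,s)\mapsto a$. It separates internal pairs from mixed pairs, and identifies the two blocks of a mixed pair.

\begin{proposition}\label{prop:criterion}
Let $|V|\ge3$, $p\ge2$ and $\phi\colon I\to\Z_p$. Suppose that features $f_1,\dots,f_N$ of total dimension $D\ge2$ have the following properties.
\begin{enumerate}
\item[(a)] An internal pair is alike only to itself.
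\item[(b)] A mixed pair joining blocks $a<b$ is alike to exactly $p$ pairs, including itself. All of them have the form $\{(a,s),(b,t)\}$, and $\phi(a,s)-\phi(b,t)$ takes each value in $\Z_p$ once on them.
\end{enumerate}
Then $M(n,k)$ and $M_{|V|}(n,k)$ are at least $p^{|A|-1}$ for all $n\ge D+2$ and $k\ge|I|$.
\end{proposition}

\begin{proof}
For $\rho\in\Z_p^A$, let $f_0^\rho=E[\phi(a,s)+\rho_a]$. The values of all the features $f_0^\rho,f_1,\dots,f_N$ generate a countable subfield of $\R$. Choose positive numbers $\omega_0,\dots,\omega_N$ with sum $1$ which are linearly independent over this field. Define unit vectors
\[
x^\rho(\alpha)=\bigl(\sqrt{\omega_0}\,f_0^\rho(\alpha),\,y(\alpha)\bigr)\in\R^2\times\R^{n-2},
\qquad
y(\alpha)=\bigl(\sqrt{\omega_1}\,f_1(\alpha),\dots,\sqrt{\omega_N}\,f_N(\alpha),0,\dots,0\bigr).
\]
By the choice of the weights, two pairs have the same inner product under $x^\rho$ exactly when they are alike and $f_0^\rho$ has the same value on both.

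On an internal pair, the value of $f_0^\rho$ does not depend on $\rho$. On a class of alike pairs joining blocks $a<b$, property (b) shows that $f_0^\rho$ takes the $p$ distinct values $\cos(\theta_a-\theta_b+2\pi u/p)$, $u\in\Z_p$, for every $\rho$. Thus the $\binom{|I|}2$ inner products are distinct, and they form a set which does not depend on $\rho$. In particular, $x^\rho$ is injective.

Next we raise the number of points to $k$. The vectors $y(\alpha)$ are non-zero, and they are distinct. Indeed, suppose that $y(\alpha)=y(\beta)$ with $\alpha\ne\beta$, and choose $\gamma\ne\alpha,\beta$ in the block of $\alpha$. Then $\{\alpha,\gamma\}$ and $\{\beta,\gamma\}$ are alike, contrary to (a). Add $k-|I|$ points of the form $(0,y)$, with $\|y\|=1$, one at a time. The inner products of a new point with the earlier points do not depend on $\rho$. We require them to differ from each other and from all earlier inner products, and we require $y$ to differ from all earlier second components. This excludes finitely many affine hyperplanes and points of $\R^{n-2}$, which do not cover the unit sphere because $n-2\ge2$. We obtain homometric collision-free $k$-point sets $X^\rho\subset S^{n-1}$.

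Suppose that $gX^\rho=X^{\rho'}$ with $g\in\Or(n)$. An internal pair $\{\alpha,\beta\}$ has the same inner product in both sets. Since $X^{\rho'}$ is collision-free, $g$ maps $\{x^\rho(\alpha),x^\rho(\beta)\}$ to $\{x^{\rho'}(\alpha),x^{\rho'}(\beta)\}$. Intersecting two internal pairs through $\alpha$ gives $gx^\rho(\alpha)=x^{\rho'}(\alpha)$ for every $\alpha\in I$. Hence $f_0^\rho$ and $f_0^{\rho'}$ have the same value on every mixed pair, so $\rho_a-\rho_b=\rho'_a-\rho'_b$ for all $a,b$. Fixing one coordinate of $\rho$ therefore gives $p^{|A|-1}$ inequivalent sets.

Finally, multiply each block and each added point by a positive scalar, using distinct scalars that do not depend on $\rho$. Every sphere now contains at most $|V|$ points. An inner product of $X^\rho$ determines which blocks or added points it joins, independently of $\rho$, so the scaled sets are homometric. They are collision-free and inequivalent because radial projection commutes with $\Or(n)$ and maps them bijectively onto the sets $X^\rho$.
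\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

Take $A=[q]^\ell$ in lexicographic order, $V=\Z_2^\ell$, $p=2$ and $\phi(a,s)=s_1+\dots+s_\ell$. For $a\ne b$, let $h(a,b)$ be the first index at which $a$ and $b$ differ. Our features will record everything about a mixed pair $\{(a,s),(b,t)\}$, $a<b$, except the single bit $s_{h(a,b)}$.

The index $h(a,b)$ can be detected by orthogonal representations, in the sense of Lov\'asz~\cite{Lovasz}, of dimension only $q$. For each word $w$ over $[q]$ of length less than $\ell$, choose an orthonormal basis $\e^w_1,\dots,\e^w_q$ of $\R^q$. Choose the bases generically, so that vectors from different bases are never orthogonal. Put $v_j(a)=\e^{w}_{a_j}$, where $w=a_1\cdots a_{j-1}$. Then
\begin{equation}\label{eq:gate}
v_j(a)\cdot v_j(b)=0\quad\Longleftrightarrow\quad a\ne b\ \text{ and }\ h(a,b)=j.
\end{equation}
Let $\e_1,\dots,\e_q$ be the standard basis of $\R^q$. We use the tag $G[a]$ and the features
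\begin{align*}
F_{ij}&=v_i(a)\otimes v_j(a)\otimes G[a,s_i,s_j], && 1\le i<j\le\ell,\\
W_j&=(q-a_j+1)^{-1/2}\Bigl((-1)^{s_j}\e_{a_j}+\sum_{u>a_j}\e_u\Bigr), && 1\le j\le\ell.
\end{align*}
We also write $F_{ji}$ for $F_{ij}$. The total dimension is $D=2+q^2\ell(\ell-1)+q\ell$. Since $q(q-1)\ell\ge4$, we have $D+2\le(q\ell)^2$. As $|I|=(2q)^\ell$, it remains to verify (a) and (b) of Proposition~\ref{prop:criterion}. Because of $G[a]$, we need only compare two internal pairs, or two mixed pairs joining the same blocks.

For (a), suppose that $\{(a,s),(a,t)\}$ and $\{(a',s'),(a',t')\}$ are alike, and choose $i$ with $s_i\ne t_i$. On an internal pair, the value of $F_{ij}$ is that of its tag. So, for every $j\ne i$,
\begin{equation}\label{eq:internal}
\{(a,s_i,s_j),(a,t_i,t_j)\}=\{(a',s'_i,s'_j),(a',t'_i,t'_j)\}.
\end{equation}
Thus $a'=a$, and after exchanging $s'$ and $t'$ if necessary, $s'_i=s_i$ and $t'_i=t_i$. Now~\eqref{eq:internal} gives $s'_j=s_j$ and $t'_j=t_j$ for all $j\neq i$.

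For (b), fix $a<b$ and let $h=h(a,b)$, so that $a_h<b_h$. Consider the values of the features on $\{(a,s),(b,t)\}$. If $h\in\{i,j\}$, the value of $F_{ij}$ is zero by~\eqref{eq:gate}. Otherwise it is the value of the tag multiplied by a non-zero constant, so it records exactly $(s_i,s_j,t_i,t_j)$. Since $\ell\ge3$, the features $F_{ij}$ together record exactly the coordinates of $s$ and $t$ with index other than $h$. For $j\ne h$, the value of $W_j$ depends only on $s_j$ and $t_j$, and adds nothing. The value of $W_h$ is a positive constant times
\[
(-1)^{t_h}+q-b_h,
\]
which records $t_h$ and does not depend on $s_h$. Hence the only other pair alike to the given one is obtained by flipping $s_h$. This flip changes $\phi(a,s)-\phi(b,t)$, which proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{sec:corproof}

For the first claim, fix $q\ge2$ with $\gamma:=\log q/\log(2q)>1-\eps$, and let $\ell=\lfloor\log k/\log(2q)\rfloor$. Then $(2q)^\ell\le k$, $(q\ell)^2\le q^2\log^2k$ and $q^\ell\ge k^\gamma/q$. Theorem~\ref{thm:tree} gives the claim for large $k$, with $C_\eps=q^2$.

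For the second claim we may assume $\eps\le1/3$. Let $\ell=\lceil2/\eps\rceil$ and $q=\lfloor k^{1/\ell}/\ell\rfloor$. Then $(q\ell)^2\le k^\eps$ and $(2q)^\ell\le k$, while $q^\ell\ge k/(2\ell)^\ell$ for large $k$. Theorem~\ref{thm:tree} applies again.

The last assertion follows from the first claim and the bound $\log M(n,k)\le2nk\log k$ of Proposition~\ref{prop:trilateration}. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

The previous construction has a feature for every pair of coordinates, so it spends about $L^2$ dimensions on $2^L$ blocks. To bring this down to $O(L)$, we restrict $s$ to a linear code and keep only the pairs that are edges of a sparse graph. The next lemma supplies both. Its proof uses the standard expansion argument for low-density parity-check codes~\cite{Gallager,SS}, and its conclusion is related to intersecting codes~\cite{CL}.

\begin{lemma}\label{lem:code}
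There is an absolute constant $C$ with the following property. For every even $L\ge2$ and every prime $p$, there are a set $A\subset\{0,\dots,31\}^L$ of size $2^L$, a subspace $V\subset\F_p^L$ of dimension at least $L/2$, and a graph $\Gamma$ on $[L]$ with at most $CL$ edges and no isolated vertex, such that:
\begin{enumerate}
\item[(i)] $a-b$, reduced modulo $p$, lies in $V$ for all $a,b\in A$;
\item[(ii)] if $u,z\in V$, $u\ne0$, and $u_iz_j=u_jz_i$ for every edge $\{i,j\}$ of $\Gamma$, then $z\in\F_pu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=10^{-3}$. Form an $(L/2)\times L$ zero-one matrix $H$ by choosing, for each column, four rows independently and uniformly, and putting ones in the chosen rows. Call a non-empty set of columns \emph{bad} if no row has exactly one $1$ in these columns. The ones in a bad set of $\sigma$ columns occupy at most $2\sigma$ rows. So the probability that there is a bad set of at most $\eta L$ columns is at most
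\[
\sum_{1\le\sigma\le\eta L}\binom L\sigma\binom{L/2}{2\sigma}\Bigl(\frac{4\sigma}L\Bigr)^{4\sigma}
\le\sum_{1\le\sigma\le\eta L}\Bigl(\frac{16e^3\sigma}L\Bigr)^\sigma
\le\sum_{\sigma\ge1}3^{-\sigma}<1.
\]
Fix $H$ with no such set, and let $V$ be its kernel over $\F_p$. The support of a non-zero vector of $V$ is bad, so it has more than $\eta L$ elements.

The row sums $w_i$ of $H$ have mean at most $8$. By the arithmetic-geometric mean inequality, the integer vector $Ha$ takes at most $\prod_i(31w_i+1)\le249^{L/2}<16^L$ values on $\{0,\dots,31\}^L$. Let $A$ consist of $2^L$ vectors with the same value. This gives (i).

To construct $\Gamma$, choose $9L/\eta^2$ edges independently and uniformly. Two given disjoint sets of at least $\eta L/3$ vertices are joined by none of them with probability at most $(1-2\eta^2/9)^{9L/\eta^2}\le e^{-2L}$. There are at most $3^L<e^{2L}$ pairs of disjoint sets. So we can choose the edges so that any two disjoint sets of at least $\eta L/3$ vertices are joined. Adding a perfect matching removes any isolated vertices.

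Suppose that $u,z$ satisfy the hypotheses of (ii) and are linearly independent. Group the indices $i$ with $(u_i,z_i)\ne(0,0)$ by the point $[u_i:z_i]$ of the projective line. No edge joins different groups. If a group corresponds to $[\xi:\zeta]$, then the union of the other groups is the support of the non-zero vector $\zeta u-\xi z\in V$, so it has more than $\eta L$ elements. By the choice of $\Gamma$, every group therefore has fewer than $\eta L/3$ elements. But then some union of groups has between $\eta L/3$ and $2\eta L/3$ elements, and the remaining groups have more than $\eta L/3$ elements in total. An edge joins these two sets, a contradiction.
\end{proof}

Let $L\ge2$ be even, let $p>31^2L$ be prime, and take $A,V,\Gamma$ from Lemma~\ref{lem:code}. Order $A$ arbitrarily, and put $\phi(a,s)=a\cdot s\in\F_p$. Let $\e_0,\dots,\e_{31}$ be the standard basis of $\R^{32}$. We use the tag $G[a]$, the phases $E[s_i]$ for $i\in[L]$, and, for every edge $\{i,j\}$ of $\Gamma$ with $i<j$, the two features
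\[
E[a_is_j-a_js_i],\qquad T_{ij}=\e_{a_i}\otimes\e_{a_j}\otimes G[a,s_i,s_j].
\]
Their total dimension $D$ satisfies $D+2\le C_1L$ for an absolute constant $C_1\ge2$. Also $|V|\ge p\ge3$. We again verify (a) and (b) of Proposition~\ref{prop:criterion}.

For (a), suppose that $\{(a,s),(a,t)\}$ and $\{(a',s'),(a',t')\}$ are alike, and put $u=s-t\ne0$. For each edge $\{i,j\}$ that meets the support of $u$, the feature $T_{ij}$ gives~\eqref{eq:internal}. There is at least one such edge, so $a'=a$. Put $z=s'-t\in V$. On each such edge, $(z_i,z_j)$ equals $(u_i,u_j)$ or $(0,0)$, so $u_iz_j=u_jz_i$. On the other edges both sides of this equation vanish. By (ii), $z=\lambda u$, and any edge meeting the support of $u$ shows that $\lambda\in\{0,1\}$. Thus $s'\in\{s,t\}$. The same argument applies to $t'$, so the two pairs coincide.

For (b), fix $a<b$ and put $d=a-b$, which is a non-zero element of $V$. Suppose that $\{(a,s),(b,t)\}$ and $\{(a,s'),(b,t')\}$ are alike. The phases $E[s_i]$ give $s'-t'=s-t$, so $(s',t')=(s+z,t+z)$ with $z\in V$. The phase of an edge $\{i,j\}$ records
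\[
(a_is_j-a_js_i)-(b_it_j-b_jt_i),
\]
and translation by $z$ changes this quantity by $d_iz_j-d_jz_i$. Hence $z=\lambda d$ by (ii). Conversely, translation by $\lambda d$ preserves the values of all these phases. It also preserves the value of $T_{ij}$. Indeed, this value is zero unless $d_i=d_j=0$, and in that case the coordinates $i$ and $j$ do not move. So the class of the given pair consists of its $p$ translates by $\lambda d$, $\lambda\in\F_p$. Such a translation changes $a\cdot s-b\cdot t$ by $\lambda(d\cdot d)$. As an integer, $d\cdot d$ lies between $1$ and $31^2L<p$, so it is non-zero in $\F_p$. This proves (b).

Proposition~\ref{prop:criterion} now gives
\begin{equation}\label{eq:fixed}
M(n,k)\ge p^{2^L-1}\qquad\text{whenever } n\ge C_1L \text{ and } k\ge(2p)^L.
\end{equation}
Let $n$ be large and $k\ge n^n$. Let $L$ be the largest even integer not exceeding $n/C_1$, so that $k^{1/L}\ge n^2$. By Bertrand's postulate there is a prime $p$ with $k^{1/L}/4\le p\le k^{1/L}/2$. For large $n$ it satisfies $p>31^2L$ and $p\ge k^{1/(2L)}$. By~\eqref{eq:fixed},
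\[
M(n,k)\ge k^{(2^L-1)/(2L)}\ge k^{2^{cn}}
\]
for large $n$, with $c=1/(2C_1)$. \qed

\section{Supports with few points on each sphere}\label{sec:shells}

With one point on each sphere, the solution is unique~\cite{BEM}. By Theorem~\ref{thm:tree}, a bounded number of points on each sphere already allows exponentially many solutions when $n$ is a power of $k$. In this section we prove an upper bound which matches this for $k\ge n^3$. It rests on the fact that the second moment gives the Gram matrices of the moment tensors of the individual spheres, in the spirit of~\cite[Theorem~2.3]{BE}.

\begin{proposition}\label{prop:shells}
Let $X\subset\R^n$ have $k$ points, at most $r$ on each sphere, and let $k'=\min\{k,\,r\binom{n+r}r\}$. Then the sets homometric to $X$ form at most $r^{2r(n^3+k')}$ equivalence classes.
\end{proposition}

\begin{proof}
Number the spheres that meet $X$ from $1$ to $m$. For a set $Y$ homometric to $X$, let $Y_a$ be its part on sphere $a$, and let $P_d(Y_a)=\sum_{y\in Y_a}y^{\otimes d}$. The numbers
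\[
\langle P_d(Y_a),P_d(Y_b)\rangle=\sum_{y\in Y_a,\ y'\in Y_b}(y\cdot y')^d
\]
are determined by $m_2(X)$. Hence the linear relations among $P_2(Y_1),\dots,P_2(Y_m)$ do not depend on $Y$. The same holds for the vectors $Q(Y_a)=(P_1(Y_a),\dots,P_r(Y_a))$. Let $B,B'\subset[m]$ index maximal linearly independent subfamilies of these two families. Then $|B|\le n^2$, and $|B'|\le\binom{n+r}r$ because the tensors are symmetric.

The set $Y_B=\bigcup_{b\in B}Y_b$ has at most $rn^2$ points and is homometric to the corresponding part of $X$. By Proposition~\ref{prop:trilateration}, after an orthogonal transformation of $Y$ we may assume that $Y_B$ is one of at most $r^{2rn^3}$ fixed sets.

Given $Y_B$, we know every matrix $P_2(Y_a)=\sum_{y\in Y_a}yy^T$, and hence its range $U_a=\operatorname{span}Y_a$. This range lies in the span of $Y_B$ and has dimension at most $r$. So we can select at most $r$ points of $Y_B$ whose orthogonal projections to $U_a$ span $U_a$. A point of $Y_a$ is determined by its inner products with the selected points, which leaves at most $r^{2r}$ choices for it.

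It suffices to make these choices for the at most $k'$ points on the spheres indexed by $B'$. These points determine $Q(Y_a)$ for every $a$. By Newton's identities, $Q(Y_a)$ determines the polynomial $\prod_{y\in Y_a}(1+y\cdot\xi)$ in $\xi\in\R^n$. Since $|Y_a|$ is known, unique factorization then determines $Y_a$.
\end{proof}

\begin{corollary}
Fix $0<\eps\le1/3$ and $r\ge2^{\lceil2/\eps\rceil}$. Then $M_r(n,k)=2^{\Theta(k)}$ as $k\to\infty$, uniformly for $k^\eps\le n\le k^{1/3}$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:tree} with the second choice of parameters in Section~\ref{sec:corproof}. Proposition~\ref{prop:shells} gives $M_r(n,k)\le r^{4rk}$.
\end{proof}

For example, with $k=n^3$ points and at most $64$ on each sphere, the worst case is $2^{\Theta(k)}$, while the bound of~\cite{BEM} can be as large as $2^{\Theta(k^2)}$. Proposition~\ref{prop:shells} also shows that for fixed $r$, exponentially many solutions can occur only if $n$ is at least a positive power of $k$.

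\begin{remark}
The constants in Theorem~\ref{thm:fixed} have not been optimized, and our lower bounds say nothing about $n=2$ or $n=3$. We do not know whether $M(n,k)$ is bounded by a polynomial in $k$ for each fixed $n$. Nor do we know whether $\log^2k$ can be replaced by $\log k$ in Corollary~\ref{cor:main}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BEM}
T.~Bendory, D.~Edidin, O.~Mickelin, The beltway problem over orthogonal groups, arXiv:2402.03787 (2024).

\bibitem{LSS}
P.~Lemke, S.~S.~Skiena, W.~D.~Smith, Reconstructing sets from interpoint distances, in: Discrete and Computational Geometry: The Goodman--Pollack Festschrift, Springer, 2003, pp.~597--631.

\bibitem{ES}
D.~Edidin, A.~Suresh, Euclidean distance geometry and the orthogonal beltway problem, arXiv:2604.26030 (2026).

\bibitem{BK}
M.~Boutin, G.~Kemper, On reconstructing $n$-point configurations from the distribution of distances or areas, Advances in Applied Mathematics 32 (2004) 709--735.

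\bibitem{BG}
A.~Bekir, S.~W.~Golomb, There are no further counterexamples to S.~Piccard's theorem, IEEE Transactions on Information Theory 53 (2007) 2864--2867.

\bibitem{Singer}
J.~Singer, A theorem in finite projective geometry and some applications to number theory, Transactions of the American Mathematical Society 43 (1938) 377--385.

\bibitem{HK}
G.~T.~Herman, A.~Kuba (Eds.), Discrete Tomography: Foundations, Algorithms, and Applications, Birkh\"auser, 1999.

\bibitem{Lovasz}
L.~Lov\'asz, On the Shannon capacity of a graph, IEEE Transactions on Information Theory 25 (1979) 1--7.

\bibitem{Gallager}
R.~G.~Gallager, Low-Density Parity-Check Codes, MIT Press, 1963.

\bibitem{SS}
M.~Sipser, D.~A.~Spielman, Expander codes, IEEE Transactions on Information Theory 42 (1996) 1710--1722.

\bibitem{CL}
G.~Cohen, A.~Lempel, Linear intersecting codes, Discrete Mathematics 56 (1985) 35--43.

\bibitem{BE}
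T.~Bendory, D.~Edidin, The sample complexity of sparse multireference alignment and single-particle cryo-electron microscopy, SIAM Journal on Mathematics of Data Science 6 (2024) 254--282.

\end{thebibliography}

\end{document}
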